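# A short proof of Fisher consistency, up to degenerate ties, for vertex discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex discriminant analysis (VDA) labels classes by the vertices of a regular simplex and measures error by ε-insensitive Euclidean distance. Wu and Lange (2010) showed that minimizing the conditional risk recovers Bayes' rule. This note gives a short proof, based on sliding the minimizer parallel to an edge of the simplex. Suppose that ε is positive and at most half the edge length, and that the minimal conditional risk is positive. Then a minimizer avoids the interiors of the ε-insensitive balls and lies strictly closer to the more probable of any two vertices. It is unique unless two classes each have probability 1/2. When the minimal risk is zero, we list the minimizers explicitly. The list reveals exceptions to the original statement.

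*Key words and phrases.* Bayes' rule, directional derivative, Fermat–Torricelli problem, Fisher consistency, regular simplex.

## 1. Introduction

Most classifiers are trained on a convex substitute for the misclassification rate. A basic test of such a substitute is Fisher consistency: with the class probabilities known, minimizing expected loss should select a most probable class. For multicategory losses this question has been studied under both margin formulations [Zhang (2004)] and simplex coding [Mroueh et al. (2012)].

Vertex discriminant analysis [Lange and Wu (2008)] combines simplex coding with ε-insensitive loss. Its Fisher consistency is Proposition 1 of Wu and Lange (2010a), and the only earlier proof known to us is in the supplement to that paper [Wu and Lange (2010b)]. That proof projects the minimizer onto the simplex and computes its distances to the vertices in barycentric coordinates. It then exchanges two coordinates, treating points inside and outside the ε-insensitive balls separately. One perturbation settles ties, and another excludes the interiors of the balls. Uniqueness comes from a Hessian calculation and an induction over faces.

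The proof below is simpler in three respects: (a) a single derivative both excludes the interiors of the balls and orders the classes; (b) there is no projection, barycentric distance formula or exchange of coordinates; and (c) the triangle inequality replaces the Hessian and the induction. A few further lines cover the points where two balls touch, which the earlier argument sets aside.

Two ingredients are borrowed. Motion parallel to an edge is the perturbation Wu and Lange use to settle ties outside the balls. Our observation is that a comparison of two angles makes the same motion work without a tie and inside a ball. The uniqueness argument is the classical one for the Fermat–Torricelli problem [see Mordukhovich and Nam (2013), and Nam, Hoang and An (2012) for the problem with balls].

Section 2 fixes notation and gives an example. Section 3 states the result and compares it with the original. Section 4 contains the proof, and Section 5 a brief discussion.

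## 2. Vertex discriminant analysis

**2.1. The conditional risk.** Let $k\ge2$, and let the unit vectors $v_1,\dots,v_k$ be the vertices of a regular simplex in $\mathbb R^{k-1}$. For $i\ne j$,

$$
v_i^tv_j=-\frac1{k-1},\qquad \|v_i-v_j\|=2\rho,\qquad\text{where }\rho=\frac12\sqrt{\frac{2k}{k-1}}.
$$

A case has a feature vector $X$ and a label $Y\in\{v_1,\dots,v_k\}$. Fix $x$ and put $p_j=\Pr(Y=v_j\mid X=x)$. A prediction $z\in\mathbb R^{k-1}$ is assigned to its closest vertex and has conditional risk

$$
h(z)=\sum_{j=1}^k p_j\max\{\|z-v_j\|-\varepsilon,\,0\}.
$$

This function is convex, continuous and coercive, so it has a minimizer.

We assume throughout that $0<\varepsilon\le\rho$; Wu and Lange state their proposition for $\varepsilon=\rho$. Let $B_j$ be the closed ball of radius $\varepsilon$ about $v_j$. Two of these balls meet only if $\varepsilon=\rho$, and then only at the midpoint of the edge joining their centers. In particular, no three have a common point.

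**2.2. A toy example.** Take $k=2$, $v_1=-1$, $v_2=1$ and $p_1>p_2>0$. Here $\rho=1$. The function $h$ strictly decreases to the left of $-1+\varepsilon$ and strictly increases to the right of it. For $\varepsilon<1$ the minimizer therefore selects class 1. For $\varepsilon=1$ it is the origin, which has zero risk and is equidistant from the two vertices. Thus zero risk must be treated separately.

## 3. Fisher consistency of ε-insensitive loss

**Proposition 1.** *Let $k\ge2$ and $0<\varepsilon\le\rho$. Let $z$ minimize $h$, and write $d_j=\|z-v_j\|$.*

*If $h(z)>0$, as is automatic when at least three of the $p_j$ are positive, then:*

&emsp;*(a) $d_j\ge\varepsilon$ for every $j$;*

&emsp;*(b) $d_i\le d_j$ implies $p_i\ge p_j$;*

&emsp;*(c) $z$ is the only minimizer, unless two of the $p_j$ equal $1/2$.*

*If $h(z)=0$, then one of the following holds:*

&emsp;*(d) some $p_l=1$, and the set of minimizers is $B_l$;*

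&emsp;*(e) $\varepsilon=\rho$, exactly two probabilities $p_i$ and $p_j$ are positive, and the only minimizer is $(v_i+v_j)/2$.*

Wu and Lange make three assertions about a minimizer and its closest vertex $v_l$. When the risk is positive, all three can be read off.

1. *The probability $p_l$ is maximal.* This is (b) with $i=l$.
2. *The minimizer is outside every ball or on the boundary of $B_l$.* This is (a), because $d_l$ is the smallest distance.
3. *The closest vertex is unique when the $p_j$ are distinct.* By (b), two closest vertices have equal probabilities.

Their supplement also asserts that the minimizer itself is unique for distinct $p_j$, which is covered by (c). Part (b) in fact ranks all of the classes, a property called order preservation by Zhang (2004).

When the risk is zero, (d) and (e) show exactly how much of the original statement is true. In (d) we have $d_j\ge2\rho-d_l\ge d_l$ for $j\ne l$, so the certain class is always among the closest. In (e) the two possible classes tie. Hence *a vertex strictly closer to a minimizer than all other vertices always has maximal probability*. However, assertion 2 fails at the interior points in (d), where the minimizer is also not unique. At the points of tangency in (d) and (e), the assignment is ambiguous even if the $p_j$ are distinct. No proof can remove these exceptions.

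## 4. Proof of Proposition 1

If $h(z)=0$, the minimizers are the points common to all balls $B_j$ with $p_j>0$. The description of these intersections in Section 2.1 gives (d) and (e). Assume from now on that $h(z)>0$.

When $z$ moves along a ray, let a prime denote the right derivative at the starting point. Optimality requires $h'\ge0$. The contribution of class $m$ to $h'$ is

$$
0\ \text{ if } d_m<\varepsilon,\qquad p_m\max\{d_m',0\}\ \text{ if } d_m=\varepsilon,\qquad p_md_m'\ \text{ if } d_m>\varepsilon. \tag{4.1}
$$

In particular, $d_m'$ is needed only when $d_m>0$.

*Sliding parallel to an edge.* We claim that

$$
p_j>0,\quad d_j>\varepsilon,\quad d_i\le d_j\qquad\Longrightarrow\qquad d_i\ge\varepsilon\quad\text{and}\quad p_i\ge p_j. \tag{4.2}
$$

We may take $i\ne j$. For this step only, choose Cartesian coordinates in which

$$
v_i=(-\rho,0),\qquad v_j=(\rho,0),\qquad z=(s,y),
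$$

with $s\in\mathbb R$ and $y\in\mathbb R^{k-2}$. The condition $d_i\le d_j$ says that $s\le0$. Every other vertex is equidistant from $v_i$ and $v_j$, so its first coordinate is $0$. Increasing $s$ at unit speed gives

$$
d_i'=\frac{s+\rho}{d_i},\qquad d_j'=\frac{s-\rho}{d_j}<0,\qquad d_m'=\frac{s}{d_m}\le0\quad(m\ne i,j).
$$

If $d_i<\varepsilon$, then (4.1) yields $h'\le p_jd_j'<0$, which is impossible. Hence $d_i\ge\varepsilon$. By the Pythagorean theorem,

$$
(d_i')^2=1-\frac{\|y\|^2}{d_i^2}\ \le\ 1-\frac{\|y\|^2}{d_j^2}=(d_j')^2. \tag{4.3}
$$

Consequently,

$$
0\le h'\le p_i|d_i'|-p_j|d_j'|\le(p_i-p_j)\,|d_j'|.
$$

Since $d_j'\ne0$, we obtain $p_i\ge p_j$. This proves (4.2).

*Part (a).* Because $h(z)>0$, some $j$ has $p_j>0$ and $d_j>\varepsilon$. An index $i$ with $d_i<\varepsilon$ would contradict (4.2).

*Part (b).* Let $d_i\le d_j$ with $i\ne j$. The conclusion is trivial if $p_j=0$, so by (4.2) it suffices to show that $d_j>\varepsilon$. Otherwise $z$ lies in both $B_i$ and $B_j$, and so $z=(v_i+v_j)/2$. Moving toward the center of the simplex with velocity $-z$ gives

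$$
d_m'=\frac{z^t(v_m-z)}{d_m}.
$$

This vanishes for $m=i,j$, because $z$ is orthogonal to $v_i-v_j$. It is negative for every other $m$, because then $z^tv_m=-1/(k-1)$. As $h(z)>0$, one of these other classes has $p_m>0$ and $d_m>\varepsilon$. Thus $h'<0$ by (4.1), a contradiction.

*Part (c).* Let $w\ne z$ be another minimizer. By convexity $(z+w)/2$ is one too, and by (a) the risk at all three points is $\sum_jp_j\|\cdot-\,v_j\|-\varepsilon$. Therefore the triangle inequality

$$
\|(z-v_j)+(w-v_j)\|\le\|z-v_j\|+\|w-v_j\|
$$

is an equality whenever $p_j>0$. Each such $v_j$ lies on the line through $z$ and $w$, and not between them, so $\|w-v_j\|-\|z-v_j\|=\pm\|w-z\|$. A line contains at most two unit vectors. After relabeling, we thus have $p_1+p_2=1$ and

$$
0=h(w)-h(z)=(\pm p_1\pm p_2)\,\|w-z\|
$$

for some choice of signs. This forces $p_1=p_2=1/2$. ∎

## 5. Discussion

Inequality (4.3) is the elementary fact that the longer side of a triangle faces the larger angle, applied to $z$, $v_i$ and $v_j$. As $z$ slides parallel to the edge, it approaches the farther vertex at least as fast as it leaves the nearer one. Regularity of the simplex ensures that, to first order, the remaining classes add no cost. The move therefore pays whenever the farther vertex incurs a loss and is the more probable of the two.

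Like the original result, Proposition 1 concerns unrestricted predictions without a penalty. It also bears on the choice of radius. For every $0<\varepsilon<\rho$ the balls are disjoint, and every vertex closest to a minimizer obeys Bayes' rule. At $\varepsilon=\rho$ this guarantee can fail, but only through a tie at a point where at most two classes have positive probability. Binary problems therefore call for $\varepsilon<1$.
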